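# WHEN THE RAYS OF A CONE FORCE A DUALITY GAP

Claude

*Autonomous unpublished manuscript*

## Abstract

Duffin's example of a convex program with a duality gap has a single constraint, made from the cone $(z_1^2+z_2^2)^{1/2}$. We ask whether the rays of this cone are enough to cause the gap. Let the cone be replaced by a finite convex function of $n$ variables whose graph contains a translate of each of those rays. If $n\le 4$, a suitable choice of the affine data always restores the gap. If $n\ge 5$, there is such a function, of class $C^2$, for which no consistent system of constraints made from it and from affine data has a gap. Among functions of class $C^r$, $r\ge2$, the gap is forced exactly when $n\le r+2$. We find the corresponding threshold for every semialgebraic cone which is not polyhedral. Among semialgebraic functions the gap is forced in every dimension. One half of the threshold is a theorem of Morse–Sard type, and the other is a convex version of Whitney's counterexample.

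## 1. Introduction.

In treating convex programs by linear programming, Duffin [6] gave the following example.

*Program R. Minimize $e^{-z_2}$ under the constraint $(z_1^2+z_2^2)^{1/2}-z_1\le 0$.*

The value is 1, but the infimum drops to 0 when the constraint is relaxed by any positive amount. Such examples explain why his perfect dual needs a limit and extra linear terms in the Lagrange function. The feasible set of Program R lies under one ray of a cone. If the cone is replaced by a hyperboloid, which has no rays, the gap disappears. Our question is whether the rays alone account for it.

All convex functions in this paper are finite on the whole space. The *value* of a program is the infimum of $g_0$ under constraints $g_j\le0$, $j=1,\dots,p$. Its *subvalue* is the limit, as $\nu\to\infty$, of the infimum under the constraints $g_j\le1/\nu$. A finite subvalue equals the value of the ordinary Lagrange dual [6, §9].

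Let $g$ be convex on $R^n$. A *support* of $g$ is an affine function $\ell\le g$ whose *contact set* $F=\{g=\ell\}$ is not empty. We put $g$ in the place of the cone.

*Program R(g). Given a support $\ell$ of $g$ and an affine function $y$, minimize $e^{-y(z)}$ under the constraint $g(z)-\ell(z)\le0$.*

DEFINITION. (a) The function $g$ has a *full gap* at $\ell$ if, for some $y$, Program R(g) has value 1 and subvalue 0.

(b) The function $g$ is *gapless* if value and subvalue agree for every consistent program, in any number of variables, with any convex objective and with constraints
$$g(T_jz)-\ell_j(z)\le0,\qquad j=1,\dots,p,$$
where the maps $T_j$ and the functions $\ell_j$ are affine.

By a *cone* we mean a function $h(x)=\max_{\xi\in K}\xi\cdot x$, where $K\subset R^k$ is compact and convex. Let $E$ be the set of gradients of $h$, that is, the set of exposed points of $K$. Write $z=(x,w)\in R^k\times R^m$. A convex function $g(z)$ *carries* $h$ if for every $v\in R^k$ there is a point $z_v$ such that
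$$g(z_v+t(v,0))=g(z_v)+t\,h(v),\qquad t\ge0 .$$
Thus the graph of $g$ contains a translate of each ray of the cone.

Here is the main result. *Let $h$ be semialgebraic and not polyhedral, let $d=\dim E$, and let $r\ge2$ be an integer. If $m\le rd$, then every convex function of class $C^r$ which carries $h$ has a full gap at some support. For $m\le2d$ no smoothness is needed. If $m>rd$, then $h$ is carried by a gapless convex function of class $C^r$.* For Duffin's cone $k=2$ and $d=1$, so the gap can first be escaped in five variables.

The argument runs as follows. A support along a ray with gradient in $E$ can avoid a full gap only if it touches $g$ along a $k$-dimensional ball. The slopes of such balls behave like critical values, so they form a small set. When $m$ is large the rays can be placed over a Cantor set, where their slopes turn in the manner of Whitney's function [19]. In the last section we show that a semialgebraic $g$ allows only finitely many recession cones among its contact sets without a full gap. We also determine the gapless functions among those invariant under a compact connected rotation group with no nonzero fixed vector.

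Much of the earlier work gives conditions which exclude a gap. Rockafellar [14] treated faithfully convex functions, and Tseng [17] treated separable ones. Ernst and Volle [7] characterized the feasible sets for which no choice of the other data gives a gap. There the constraint functions are free, whereas here $g$ is prescribed.

The closest results in the opposite direction concern cones. Mirkil [10] showed that a closed convex cone is polyhedral if all its plane projections are closed. Shapiro and Nemirovski [15] showed that only polyhedral cones are free of gaps whenever one of the two dual conic programs is consistent. Martínez-Legaz, Noll and Sosa [9] extended Mirkil's theorem to sums of a cone and a compact set. We assume no homogeneity or decomposition of $g$. For semialgebraic cones, our theorem says exactly how far the existence of a gap survives when only the rays are kept.

On the geometric side, Pavlica and Zajíček [12] related segments on a convex surface to tangent planes of differences of convex functions. Pavlica [11] obtained the exponent $1/2$ for the critical values of curves of that type. These papers do not concern duality. I know of no earlier result relating duality gaps to the Morse–Sard threshold.

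## 2. Supports without a full gap.

We begin with an elementary way of producing a multiplier.

**Multiplier Lemma.** *Let $f\ge0$ be convex on a convex set $\Phi$ and vanish at $z_0\in\Phi$. Let $\eta>0$, and let $y$ be affine with $y\le c$ on $\{z\in\Phi:f(z)\le\eta\}$. Then $y\le c+\lambda f$ on $\Phi$ for some $\lambda>0$.*

*Proof.* If $f(z)>\eta$, put $t=\eta/f(z)$. Then $f(z_0+t(z-z_0))\le\eta$, and so
$$y(z)\le y(z_0)+(c-y(z_0))f(z)/\eta .$$
Since $y(z_0)\le c$, any $\lambda>(c-y(z_0))/\eta$ will serve. ∎

Let $D$ be the convex set of those $u$ for which $g(z)-u\cdot z$ is bounded below. It contains the slope of every support. For a contact set $F$, let $L(F)$ be the space of those $v$ for which $v\cdot z$ is constant on $F$.

**Slope Lemma.** *Suppose that $g$ has no full gap at a support $\ell$ with slope $u$ and contact set $F$. Then $D$ contains a neighborhood of $u$ in the flat $u+L(F)$.*

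*Proof.* Let $v\in L(F)$, and let $y$ be the affine function with slope $v$ which vanishes on $F$. Program R(g) has value 1, so its subvalue is positive. Hence $y$ is bounded above on $\{g-\ell\le1/\nu\}$ for some $\nu$. By the Multiplier Lemma, $g-\ell-y/\lambda$ is bounded below, and so $u+v/\lambda\in D$. Apply this to a basis of $L(F)$ and to its negatives. ∎

We shall also use monotonicity. If supports with slopes $u,u'$ touch $g$ at $z,z'$, then
$$(u-u')\cdot(z-z')\ge0. \tag{1}$$

## 3. Rays which force a gap.

Let $\mathcal H^s$ denote Hausdorff measure. The next lemma is a familiar step in sharp forms of Sard's theorem; compare [2].

**Hölder Lemma.** *Let $P\subset R^m$, $m\ge1$, and let $\varphi:P\to R^k$ satisfy $|\varphi(p)-\varphi(p')|\le C|p-p'|^2$. Then $\mathcal H^{m/2}(\varphi(P))=0$.*

*Proof.* We may take $P$ bounded and then, extending $\varphi$ by continuity, compact. Fix an integer $q$. Consider the closed cubes of a grid of mesh $\tau\le1$ which meet $P$. Their total volume is bounded independently of $\tau$. Divide each into $q^m$ closed subcubes, and call it full if all of these meet $P$.

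A cube which is not full contains a subcube in the set $\{0<\operatorname{dist}(\cdot,P)\le\tau\sqrt m\}$. The volume of this set tends to 0 with $\tau$, and therefore so does the total volume of such cubes. The image of the part of $P$ in each of them has diameter at most $Cm\tau^2$.

In a full cube, any two points of $P$ are joined by at most $q+1$ steps within $P$, each of length at most $2\tau\sqrt m/q$. So the image has diameter at most $C'\tau^2/q$.

Sum the $m/2$ powers of these diameters and let $\tau\to0$. This gives $\mathcal H^{m/2}(\varphi(P))\le C''q^{-m/2}$, with $C''$ independent of $q$. ∎

Write a slope as $u=(\xi,\gamma)\in R^k\times R^m$, and call $\xi$ the *$x$-slope*.

**THEOREM 1.** *Let $g$ be convex on $R^k\times R^m$ and carry a cone $h$. Then every $\xi\in E$ is the $x$-slope of a support. Let $E_0$ consist of those $\xi\in E$ which are the $x$-slope of a support without a full gap.*

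*(a) If $m=0$, then $E_0$ is countable.*

*(b) If $m\ge1$, then $\mathcal H^{m/2}(E_0)=0$.*

*(c) If $m\ge1$ and $g$ is of class $C^r$, then $\mathcal H^{m/r}(E_0)=0$.*

*Proof.* Let $(\xi,\gamma)\in D$. Boundedness below along the ray from $z_v$ gives $\xi\cdot v\le h(v)$ for every $v$. Hence $\xi\in K$.

Suppose that $h$ is differentiable at $v$. A support at the point $z_v+(v,0)$ touches $g$ along the whole ray. Its $x$-slope $\xi\in K$ therefore satisfies $\xi\cdot v=h(v)$, so $\xi=\nabla h(v)$. This proves the first assertion.

Now take a support without a full gap, with $x$-slope $\xi\in E$ and contact set $F$. Since $\xi$ is an extreme point of $K$, the Slope Lemma shows that $L(F)\subset\{0\}\times R^m$. Thus the affine hull of $F$ is invariant under translations by $R^k\times\{0\}$. Taking a relative interior point of $F$, we find that
$$B\times\{w\}\subset F \tag{2}$$
for some $w$ and some closed ball $B\subset R^k$ with rational center $x_0$ and rational radius $\rho>0$. There are only countably many such balls. So it suffices to fix $B$ and to estimate the set of $x$-slopes of supports satisfying (2).

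Take two such supports, with data $(\xi,\gamma,w)$ and $(\xi',\gamma',w')$. Put $p=\gamma+w$ and $p'=\gamma'+w'$. Apply (1) at two opposite points of $B$ to obtain
$$2\rho|\xi-\xi'|\le(\gamma-\gamma')\cdot(w-w')\le\tfrac14|p-p'|^2 .$$
For $m=0$ this gives $\xi=\xi'$, which proves (a). For $m\ge1$ it shows that $\xi$ is a function of $p$ to which the Hölder Lemma applies. This proves (b).

For (c), let $e_1,\dots,e_k$ be the unit vectors, and define $\varphi:R^m\to R^k$ by
$$\varphi_i(w)=\rho^{-1}\,[\,g(x_0+\rho e_i,w)-g(x_0,w)\,].$$
If (2) holds then $\varphi(w)=\xi$. Also $\nabla_wg=\gamma$ throughout $F$, so the derivative of $\varphi$ vanishes at $w$. By Federer's form of the Morse–Sard theorem [8, 3.4.3], a $C^r$ map on $R^m$ sends the set where its derivative vanishes to a set of $\mathcal H^{m/r}$ measure zero. ∎

## 4. A test for gapless functions.

Call a support $\ell$ *firm* if its contact set $F$ is compact, or else if both of the following hold.

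(i) Whenever $(g-\ell)(z_i)\to0$, we have $\limsup c\cdot z_i\le\sup_F c\cdot z$ for every vector $c$.

(ii) Every proper exposed face of $F$ is compact.

**Reduction Lemma.** *If all supports of $g$ are firm, then $g$ is gapless.*

*Proof.* We use facial reduction in the manner of Borwein and Wolkowicz [3]. Let $\Omega$ be the epigraph of $g$. Let $\mathcal F$ consist of $\Omega$, the graphs of $g$ over its contact sets, and the nonempty compact convex subsets of $\Omega$.

Let $\Phi\in\mathcal F$. Let $f$ be affine and nonnegative on $\Phi$, and suppose that it vanishes somewhere but not everywhere on $\Phi$. Put $\Phi'=\Phi\cap\{f=0\}$. We claim that $\Phi'\in\mathcal F$. We also claim that, if $y$ is affine, $y\le0$ on $\Phi'$, and $\varepsilon>0$, then
$$y\le\varepsilon+\lambda f\quad\text{on }\Phi\quad\text{for some }\lambda>0. \tag{3}$$

By the Multiplier Lemma, (3) will follow if $\limsup y\le0$ along every sequence in $\Phi$ on which $f\to0$. If $\Phi'$ is compact, then so is $\Phi\cap\{f\le1\}$, since it has the same recession cone, and both claims are clear. If $\Phi'$ is not compact, then $\Phi=\Omega$ by (ii). In that case $f(z,t)$ is a positive multiple of $t-\ell(z)$ for a support $\ell$, and the claims follow from (i).

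Now take a consistent program as in part (b) of the Definition. Let $Z$ be its feasible set and $M$ its value. We may suppose that $M>-\infty$. Put $S_jz=(T_jz,\ell_j(z))$, so that $Z=\bigcap S_j^{-1}\Omega$. Let $z_i$ satisfy the constraints to within $1/i$. We must show that $\liminf g_0(z_i)\ge M$.

Say that $\Phi\in\mathcal F$ is *admissible for $j$* if $S_jZ\subset\Phi$ and if $\limsup_i y(S_jz_i)\le0$ for every affine $y$ which is nonpositive on $\Phi$. The set $\Omega$ is admissible, because $S_jz_i+(0,1/i)\in\Omega$. For each $j$ choose an admissible $\Phi_j$ of least dimension.

Suppose that no $z$ has $S_jz\in\operatorname{ri}\Phi_j$ for all $j$. Separation [13, Theorem 11.2] gives affine functions $f_j$ such that $\sum f_j(S_jz)=0$ for all $z$, while $\sum f_j(\zeta_j)>0$ whenever all $\zeta_j\in\operatorname{ri}\Phi_j$. Fix $\bar z\in Z$ and adjust the constants so that each $f_j(S_j\bar z)=0$. Then $f_j\ge0$ on $\Phi_j$, and consequently $f_j=0$ on $S_jZ$.

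Admissibility gives $\liminf_i f_j(S_jz_i)\ge0$. These terms sum to zero over $j$, so each tends to zero. Some $f_j$ does not vanish identically on $\Phi_j$. By (3), the set $\Phi_j\cap\{f_j=0\}$ is admissible for $j$. It has lower dimension than $\Phi_j$, which is a contradiction.

Hence some $z$ has $S_jz\in\operatorname{ri}\Phi_j$ for all $j$. Also $Z=\bigcap S_j^{-1}\Phi_j$. Fenchel's duality theorem [13, Corollary 31.2.1] now supplies affine functions $y_j$, nonpositive on $\Phi_j$, such that
$$g_0(z)+\sum y_j(S_jz)\ge M\quad\text{for all }z.$$
Put $z=z_i$ and use admissibility. ∎

In particular, a convex function with no half-line in its graph is gapless.

## 5. A convex function of Whitney type.

Let $\overline{\dim}$ denote upper box dimension. This section and the next prove the following counterpart of Theorem 1.

**THEOREM 2.** *Let $h$ be a cone on $R^k$ which is not linear. Let $r\ge2$ be an integer, and suppose that $m>r\,\overline{\dim}\,E$. Then $h$ is carried by a gapless convex function of class $C^r$ on $R^k\times R^m$.*

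A gapless function remains gapless if we add a linear function, multiply by a positive constant, or compose with a linear map. By translating $K$, passing to its span and rescaling, we may therefore assume that $K$ has interior points and has diameter at most 1.

Choose $\beta>r$ with $\beta\,\overline{\dim}\,E<m$. Balka and Keleti [1, Theorem 4.3] proved that if $X,Y$ are compact metric spaces and $\dim_HX>\beta\,\overline{\dim}\,Y$, then $Y$ is a $\beta$-Hölder image of a compact subset of $X$. Take $X=[0,1]^m$ and $Y=\bar E$. We obtain a compact set $W\subset R^m$ and a map $\theta$ of $W$ onto $\bar E$ such that
$$|\theta(a)-\theta(a')|\le C|a-a'|^\beta .$$
Fix $b$ with $1/2<b<1$ and $\alpha=b\beta>r$. Put $\delta(w)=\operatorname{dist}(w,W)$.

For $\xi\in K$ and $a\in W$ define
$$s(\xi)=\operatorname{dist}(\xi,\partial K)^{1/2},\qquad \psi_a(\xi)=3|\xi-\theta(a)|^b-|\xi-\theta(a)|\,s(\xi).$$
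Since $0\le s\le1$, we have $|\psi_a-\psi_{a'}|\le4|\theta(a)-\theta(a')|^b$. So there is a constant $C_1$ such that, for every $w$,
$$|\psi_a(\xi)-\psi_{a'}(\xi)|\le C_1\left(|w-a|^\alpha+|w-a'|^\alpha\right).$$
With $A=C_1+2$, put
$$G_a(x)=\max_{\xi\in K}\,[\,\xi\cdot x-\psi_a(\xi)\,],$$
$$G(x,w)=\max_{\xi\in K,\ a\in W}\,[\,\xi\cdot x-\psi_a(\xi)-(A-s(\xi))\,|w-a|^\alpha\,]. \tag{4}$$

Let $(\xi^*,a^*)$ attain the maximum in (4). For every $a\in W$ we have
$$G_a(x)-A|w-a|^\alpha\le G(x,w)\le G_a(x)+C_1|w-a|^\alpha-|w-a^*|^\alpha .$$
It follows that
$$|G(x,w)-G_a(x)|\le A|w-a|^\alpha,\qquad |w-a^*|\le(2A)^{1/\alpha}\,\delta(w). \tag{5}$$

The function $s$ keeps the maximizer away from the boundary:
$$\xi^*\in\operatorname{int}K,\quad\text{unless } w=a^*\text{ and }\xi^*=\theta(a^*). \tag{6}$$
Indeed, suppose that $\xi^*\in\partial K$, and move it a fraction $t$ of the way to an interior point. Then $s$ rises from 0 to at least a positive multiple of $t^{1/2}$. The terms without $s$ change by $O(t^b)=o(t^{1/2})$. The coefficient of $s$ is $|\xi-\theta(a^*)|+|w-a^*|^\alpha$, so maximality forces it to vanish at $\xi^*$.

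We next smooth $G$. Let $\sigma$ be a regularized distance to $W$ [16, Chapter VI, Theorem 2]. Thus $\sigma=0$ on $W$, while off $W$ it is of class $C^\infty$ and, after scaling,
$$c_0\delta\le\sigma\le\delta/2,\qquad|\partial^j\sigma|\le C_j\,\delta^{1-|j|},$$
with $c_0>0$. Let $\kappa$ on $R^k$ and $\kappa'$ on $R^m$ be even $C^\infty$ probability densities, each positive exactly on the open unit ball. Define
$$\tilde G(x,w)=\iint G(x+x',\,w+\sigma(w)\zeta)\,\kappa(x')\,\kappa'(\zeta)\,dx'\,d\zeta,$$
$$\Lambda(w)=\mu(1+|w|^2)^{\alpha/2},\qquad g(x,w)=\tilde G(x,w)+\Lambda(w)+|w|^2 .$$
For $a\in W$ we have $\tilde G(\cdot,a)=G_a*\kappa$.

**Smoothness Lemma.** *The function $g$ is of class $C^r$.*

*Proof.* Derivatives in $x$ can be placed on $\kappa$. Since $|w+\sigma(w)\zeta-a|\le\frac32|w-a|$ for $|\zeta|\le1$, estimate (5) gives
$$|\partial_x^i\tilde G(x,w)-\partial_x^i\tilde G(x,a)|\le C_i|w-a|^\alpha,\qquad a\in W, \tag{7}$$
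uniformly in $x$.

For $w\notin W$, the average in the second variable has the smooth kernel $\sigma(w)^{-m}\kappa'((w'-w)/\sigma(w))$. A $w$-derivative of this kernel of order $|j|\ge1$ is $O(\delta^{-m-|j|})$. It is supported in $|w'-w|\le\delta/2$, and its integral over $w'$ is zero. We may therefore subtract $G_a$ from $G$, where $a$ is a point of $W$ nearest to $w$. By (5),
$$|\partial_x^i\partial_w^j\tilde G(x,w)|\le C_{ij}\,\delta(w)^{\alpha-|j|},\qquad w\notin W,\quad |j|\ge1. \tag{8}$$

For $1\le|j|\le r$, extend these derivatives by zero to $R^k\times W$. The extensions are continuous because $\alpha>r$. If $|j|<r$ then $\alpha-|j|>1$. So (7) and (8) show, by induction on $|j|$, that $\partial_x^i\partial_w^j\tilde G$ has vanishing $w$-derivatives on $R^k\times W$. Hence all partial derivatives of order at most $r$ exist and are continuous. ∎

**Convexity Lemma.** *If $\mu$ is large, then $\tilde G+\Lambda$ is convex.*

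*Proof.* Fix $|\zeta|\le1$ and put $\omega(w)=w+\sigma(w)\zeta$. It suffices to prove that the continuous function $G(x,\omega(w))+\Lambda(w)$ is convex, with $\mu$ independent of $\zeta$.

A continuous function is convex if near each point it has an affine minorant which touches it at that point. For otherwise its excess over some chord has a positive maximum. At the first point where this maximum is reached, the local minorant makes the excess locally constant, which is impossible.

Fix $(x_0,w_0)$, and let $(\xi,a)$ attain the maximum in (4) at $(x_0,\omega(w_0))$. Our function is at least $\xi\cdot x-\psi_a(\xi)+\phi(w)$, with equality at $(x_0,w_0)$, where
$$\phi(w)=\Lambda(w)-(A-s(\xi))\,|\omega(w)-a|^\alpha .$$
The Hessian of $\Lambda$ is at least $\mu\alpha(1+|w|^2)^{\alpha/2-1}$ times the identity.

Suppose that $w_0\notin W$. By (5), $|\omega(w_0)-a|\le C\delta(w_0)$. The first derivatives of $\omega$ are bounded and its second derivatives are $O(1/\delta)$. So the Hessian of $|\omega-a|^\alpha$ at $w_0$ has norm at most
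$$C\delta(w_0)^{\alpha-2}\le C'(1+|w_0|^2)^{\alpha/2-1}.$$
The constants do not depend on $\zeta,x_0,w_0$. For large $\mu$ the Hessian of $\phi$ at $w_0$ is thus positive definite.

Suppose that $w_0\in W$. Then $a=w_0$ by (5), and $|\omega(w)-a|^\alpha=o(|w-w_0|^2)$.

In both cases $\phi$ lies above its tangent plane near $w_0$. This supplies the required minorant. ∎

We fix such a $\mu$. Then $g$ is convex.

## 6. The supports of the new function.

We first locate the rays. Fix $a\in W$ and write $\theta=\theta(a)$. Put
$$J(x)=G_a(x)-\theta\cdot x,\qquad \chi(\xi)=\psi_a(\xi)-|\xi-\theta|.$$
The function $J$ is nonnegative and has Lipschitz constant at most 1. Since $|\xi-\theta|\le1$, we have $\chi(\xi)\ge|\xi-\theta|^b$. Moreover
$$\max_{|x'|\le1}J(x+x')=\max_{\xi\in K}\,[\,(\xi-\theta)\cdot x-\chi(\xi)\,]. \tag{9}$$
Thus $J*\kappa$ vanishes exactly on the solution set $F_a$ of the infinite linear system
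$$(\xi-\theta)\cdot x\le\chi(\xi),\qquad\xi\in K. \tag{10}$$
This set contains the unit ball. Because $\kappa$ is even,
$$g(x,a)=g(0,a)+\theta\cdot x+(J*\kappa)(x). \tag{11}$$

Given $v\in R^k$, some extreme point of $K$ maximizes $\xi\cdot v$. By Straszewicz's theorem [13, Theorem 18.6] it lies in $\bar E$, so it equals $\theta(a)$ for some $a$. Then $tv$ satisfies (10) for all $t\ge0$, and (11) gives
$$g(tv,a)=g(0,a)+t\,h(v).$$
Hence $g$ carries $h$.

It remains to show that every support is firm. Let $\ell$ touch $g$ at $(x_0,w_0)$ and have $x$-slope $\xi_0$. Since $g-|w|^2$ is convex and differentiable,
$$(g-\ell)(x,w)\ge|w-w_0|^2. \tag{12}$$
If $\xi_0\in\operatorname{int}K$, the contact set is compact. This follows from (12) and the boundedness of $g(x,w_0)-h(x)$.

Suppose then that $\xi_0\notin\operatorname{int}K$. For each $w$, the gradient $\nabla_xG(x,w)$ exists for almost all $x$ and equals the maximizer $\xi^*$ in (4). The vector $\xi_0$ is an average of these gradients. If $w_0\notin W$, the average involves only points $w\notin W$, and (6) would put $\xi_0$ in $\operatorname{int}K$. Hence $w_0=a\in W$. Now $\xi_0$ is an average of points of $\operatorname{int}K\cup\{\theta(a)\}$, so $\xi_0=\theta(a)=\theta$. By (11) and (12),
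$$(g-\ell)(x,a)=(J*\kappa)(x),$$
and the contact set is $F_a\times\{a\}$.

We show that the consequences of (10) are finite consequences. The compactness device used for this is due to Charnes, Cooper and Kortanek [4]. Let
$$V=\{(\xi-\theta)/\chi(\xi):\xi\in K,\ \xi\ne\theta\}\cup\{0\}.$$
Since $|\xi-\theta|/\chi(\xi)\le|\xi-\theta|^{1-b}$, the set $V$ is compact. Its polar is $F_a$. By the bipolar theorem, any $c$ with $c\cdot x\le1$ on $F_a$ lies in the convex hull of $V$. So there is a finite representation
$$c=\sum t_j(\xi_j-\theta),\qquad t_j>0,\quad\xi_j\in K\setminus\{\theta\},\quad\sum t_j\chi(\xi_j)\le1. \tag{13}$$

To verify (i), let $(g-\ell)(x_i,w_i)\to0$. Then $w_i\to a$ by (12). The uniform estimate (7) gives $(J*\kappa)(x_i)\to0$. Now $J$ is nonnegative and Lipschitz, and $\kappa$ is positive on the open unit ball. Therefore
$$\varepsilon_i=\max_{|x'|\le1}J(x_i+x')\to0 .$$
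By (9) and (13), $c\cdot x_i\le1+\varepsilon_i\sum t_j$ whenever $c\cdot x\le1$ on $F_a$. Since $0\in F_a$, scaling gives $\limsup c\cdot x_i\le\sup_{F_a}c\cdot x$ for every $c$. Together with $w_i\to a$, this is (i).

To verify (ii), let a vector $c\ne0$ attain its maximum over $F_a$ at $\bar x$. The maximum is positive, and we scale it to 1. In (13) we must then have $(\xi_j-\theta)\cdot\bar x=\chi(\xi_j)$ for every $j$. So each $\xi_j$ maximizes $(\xi-\theta)\cdot\bar x-\chi(\xi)$ over $K$. Since $\xi_j\ne\theta$, the argument for (6) shows that $\xi_j\in\operatorname{int}K$.

Thus $c$ is a positive multiple of $\xi-\theta$ for some $\xi\in\operatorname{int}K$. The same is true of every vector near $c$. By (10), all these vectors are bounded above on $F_a$. The face exposed by $c$ therefore has no direction of recession, and it is compact.

Every support is firm, and the Reduction Lemma completes the proof of Theorem 2. ∎

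## 7. The threshold.

For semialgebraic cones the two theorems meet exactly.

**COROLLARY 1.** *Let $h$ be a semialgebraic cone on $R^k$ which is not polyhedral. Let $d=\dim E$, and let $r\ge2$ be an integer.*

*(a) Let $g$ be convex on $R^k\times R^m$ and carry $h$. Suppose that $m\le2d$, or that $m\le rd$ and $g$ is of class $C^r$. Then $g$ has a full gap at some support. In fact, for $\mathcal H^d$-almost every $\xi\in E$, it has a full gap at every support with $x$-slope $\xi$.*

*(b) If $m>rd$, then $h$ is carried by a gapless convex function of class $C^r$ on $R^k\times R^m$.*

*Proof.* The set $E$ is bounded and semialgebraic. It is infinite, since otherwise Straszewicz's theorem would make $K$ a polytope. Hence $d\ge1$. A bounded semialgebraic set of dimension $d$ has positive $\mathcal H^d$ measure and has upper box dimension $d$ [20, Chapter 5]. In case (a), Theorem 1 gives $\mathcal H^d(E_0)=0$. In case (b), Theorem 2 applies. ∎

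For the largest eigenvalue of a real symmetric matrix of order $N\ge2$, for instance, $d=N-1$. For the cone of Program R we have $k=2$ and $d=1$, and the question of the introduction is answered as follows.

**COROLLARY 2.** *Consider convex functions of $n\ge2$ variables which carry $(z_1^2+z_2^2)^{1/2}$. All of them have a full gap if and only if $n\le4$. For an integer $r\ge2$, all those of class $C^r$ have a full gap if and only if $n\le r+2$. Those of class $C^\infty$ have a full gap for every $n$.*

For cones which are not semialgebraic, Theorem 1 uses Hausdorff measure and Theorem 2 uses box dimension. We make no claim about the cases between the two.

## 8. Semialgebraic and invariant functions.

The Cantor set of Section 5 lets the rays change direction without following a smooth path. Along a smooth path this cannot happen, even when the rays are not confined to a fixed subspace.

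**Turning Lemma.** *Let $u(t)$, $0\le t\le1$, be a $C^1$ path of slopes of supports of $g$, with contact sets $F(t)$. Suppose that there is a continuous path $z(t)\in F(t)$. Suppose also that, for some $\varepsilon>0$, we have $u(t)+v\in D$ whenever $v\in L(F(t))$ and $|v|\le\varepsilon$. Then all the sets $F(t)$ have the same recession cone.*

*Proof.* Let $0<t<1$ and $z\in F(t)$. By (1),
$$(u(t')-u(t))\cdot(z(t')-z)\ge0 .$$
Divide by $t'-t$ and let $t'\to t$ from each side. We find that $\dot u(t)\cdot(z(t)-z)=0$, so $\dot u(t)\in L(F(t))$. Hence $u(t)\pm\tau\dot u(t)\in D$ for a fixed $\tau>0$.

The recession function of $g$ is $g^\infty(v)=\sup_{u\in D}u\cdot v$ [13, Theorem 13.3]. A vector $v$ is a direction of recession of $F(t)$ exactly when
$$\phi(t)=g^\infty(v)-u(t)\cdot v$$
vanishes. If $g^\infty(v)$ is infinite, this never happens. If it is finite, the preceding inclusion gives $\tau|\dot\phi|\le\phi$. By Gronwall's inequality, $\phi$ vanishes either everywhere or nowhere. ∎

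**THEOREM 3.** *Let $g$ be a semialgebraic convex function on $R^n$. There is a finite list of convex cones such that $g$ has a full gap at every support whose contact set has a recession cone not on the list.*

*Proof.* A support is determined by its slope. Let $U$ be the set of slopes for which the conclusion of the Slope Lemma holds. This set is semialgebraic, and it contains the slope of every support without a full gap.

Choose semialgebraically, for $u\in U$, a contact point $z(u)$ and a radius $\varepsilon(u)>0$ for the neighborhood in that lemma. Partition $U$ into finitely many $C^1$ cells on which both choices are continuous [5, Chapters 6 and 7]. Any two points of a cell are joined in it by a $C^1$ path, and the Turning Lemma applies to this path. So each cell contributes only one cone. ∎

If $\ell$ is affine and the constraint $g\le\ell$ is consistent, then either Slater's condition holds or $\ell$ is a support. Theorem 3 thus says that, for one semialgebraic constraint, Slater's condition is necessary to exclude a gap for all objectives, except at finitely many recession cones.

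**COROLLARY 3.** *In any number of variables, a semialgebraic convex function which carries a non-polyhedral cone has a full gap.*

*Proof.* For each $\xi\in E$, choose $v$ with $\nabla h(v)=\xi$ and take the support found in Theorem 1. Its contact set recedes in the direction $(v,0)$. If the contact set of a support with $x$-slope $\xi'\in K$ also recedes in this direction, then $\xi'\cdot v=g^\infty(v,0)=h(v)$, and so $\xi'=\xi$. Since $E$ is infinite, there are infinitely many recession cones. Apply Theorem 3. ∎

Under rotational symmetry the gapless functions can be described completely.

**THEOREM 4.** *Let $g$ be convex and invariant under a compact connected group of orthogonal maps of $R^n$ with no nonzero fixed vector. If every half-line in the graph of $g$ lies on a line in the graph, then $g$ is gapless. Otherwise $g$ has a full gap.*

*Proof.* The directions of lines along which $g$ is affine form a subspace, and $g$ is affine with a fixed slope on all lines in such a direction [13, Theorem 8.8]. Under the first hypothesis, subtract a linear function and factor out this subspace. The resulting function has no half-line in its graph. It is gapless by the Reduction Lemma, and hence so is $g$.

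Now suppose that $g$ has no full gap at a support with slope $u$ and contact set $F$. Choose $z_0\in F$ and a one-parameter subgroup $\exp(tX)$. The set $D$ is invariant under the group. By the Slope Lemma, the paths $\exp(tX)u$ and $\exp(tX)z_0$ satisfy the hypotheses of the Turning Lemma. Hence the recession cone of $F$ is invariant under every such subgroup, and so under the whole group.

The group average of a relative interior point of this cone is again a relative interior point. It is also a fixed vector, so it is zero. The cone is therefore a subspace.

Finally, any half-line in the graph lies over the contact set of a support taken at one of its interior points. If the half-line lies on no line in the graph, then the recession cone of that contact set is not a subspace. So $g$ has a full gap at that support. ∎

Theorem 4 covers every finite convex function of the singular values of a real matrix with more than one entry.
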